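# Optimal Trade-off between Regret and Constraint Violation for Online Learning with Adversarial Constraints and Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Constrained Expert problem when the learner does not see every counterfactual outcome. In each of $T$ rounds, each of $N$ experts has an adversarial cost and an adversarial constraint violation. A directed graph from a known family specifies which experts are observed when one of them is followed. With full information, Sinha and Vaze showed that regret $R$ can be traded for $\tilde O(T/R)$ cumulative constraint violation (CCV), and they asked for matching lower bounds. In this paper, we determine the optimal trade-off, up to polylogarithmic factors, for every family of graphs with self-loops. The result covers all $R$ from $\tilde\Theta(\sqrt{\alpha T})$ to $T/8$, where $\alpha$ is the independence number. The optimal CCV is a combinatorial quantity. Below $\sqrt T$, it is the size of the largest *ladder* with about $T/R$ rungs, where a ladder is a sequence of independent sets, each unobserved by the preceding ones. Consequently, a fixed undirected graph allows $\tilde O(\sqrt{\alpha T})$ regret together with $\tilde O(\alpha)$ CCV, whereas the curve $T/R$ is optimal under one-sided feedback with many experts. We also obtain the optimal trade-off for contextual bandits with any finite policy class. The upper bound rests on a new potential function, in which logarithmically many layers of experts monitor one another.

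## 1 Introduction

The Constrained Expert problem [18] is the finite-action case of online convex optimization with adversarial constraints (COCO). In its original form, the learner sees the cost and the violation of every expert after each round. In safety-critical applications, the learner often finds out that an action is unsafe only by taking it, or by taking a related action. We model this with feedback graphs [12].

Let $\mathcal G$ be a known family of directed graphs on $[N]$. An edge $a\to i$ means that $a$ *observes* $i$. We write $\mathrm{Out}_G(a)$ for the experts observed by $a$, and $\mathrm{In}_G(i)$ for the experts that observe $i$. A set is *independent* if none of its members observes another member. Let $\alpha$ be the largest size of an independent set in a graph of $\mathcal G$.

In round $t$, the adversary uses the history to choose a graph $G_t\in\mathcal G$, a cost vector $f_t$ and a violation vector $g_t$. The learner sees $G_t$, draws an expert $a_t$, and then sees $f_t(i)$ and $g_t(i)$ for all $i\in\mathrm{Out}_{G_t}(a_t)$.

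**Assumption 1 (Boundedness and self-observation).** We have $f_t,g_t\in[0,1]^N$, and every expert observes itself in every graph of $\mathcal G$.

**Assumption 2 (Feasibility).** Before the game, the adversary fixes a hidden benchmark $i^\star$. It satisfies $\sum_t g_t(i^\star)\le B_T$ on every realization, where the budget $B_T\in[0,T]$ is known.

The usual feasibility assumption is the case $B_T=0$. We measure performance by

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(f_t(a_t)-f_t(i^\star)\big),\qquad \mathrm{CCV}_T=\mathbb E\sum_{t=1}^T g_t(a_t).$$

For a sequence fixed in advance, $i^\star$ may be the best feasible expert in hindsight.

**Goal:** Let $\mathrm{CCV}^\star(R)$ be the smallest worst-case CCV among policies whose regret is at most $R$ against every adversary. We want to find this function for every family $\mathcal G$.

### Background and Our Contribution

For the complete graph and $B_T=0$, Sinha and Vaze [18] achieve every pair with $\mathrm{Regret}_T\ge\tilde\Theta(\sqrt T)$ and $\mathrm{Regret}_T\times\mathrm{CCV}_T=\tilde\Theta(T)$. They leave lower bounds open. Behind this lies a more basic question: when must a learner give up regret to gain safety, and how much?

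We answer this question for all graph feedback with self-loops. Section 2 defines a combinatorial parameter $\Lambda(R)$ of the family $\mathcal G$. Put $J=\lceil\log_2(NT)\rceil$. For

$$24J\sqrt{\alpha T}\le R\le T/8, \tag{1}$$

Theorems 1 and 2 give

$$\max\Big\{B_T,\frac{\Lambda(R)-1}{2}\Big\}\le \mathrm{CCV}^\star(R)\le O\Big(\big(B_T+J^3\Lambda(R)\big)\log T\Big). \tag{2}$$

For large $T$, regret $\Omega(\sqrt{\alpha T})$ is unavoidable even without constraints [12, 2]. The range (1) therefore begins within a logarithmic factor of the best possible regret.

Table 1 lists some consequences. The independence number determines the regret, but it does not determine the trade-off. For example, full information and one-sided feedback, in which $a$ observes all $i\le a$, both have $\alpha=1$. The first allows polylogarithmic CCV. For the second, the curve of [18] is optimal whenever $N\ge T/R$.

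| Reference | Feedback | Regret | CCV |
|---|---|---|---|
| Sinha and Vaze [18] | Full information | $\tilde O(R)$, $R\ge\sqrt T$ | $\tilde O(T/R)$ |
| Sarkar and Sinha [14] | Full information | $O(\sqrt{T\ln N})$ | $O(N)$ |
| **This paper** | Any family of graphs | $R$ | $\tilde\Theta(\Lambda(R))$ |
| **This paper** | One undirected graph, $\alpha\le\sqrt T$ | $R$ | $\tilde\Theta(\alpha)$ |
| **This paper** | One-sided | $R$ | $\tilde\Theta(\min\{N,T/R\})$ |
| **This paper** | $K$-armed bandit with expert advice | $R$ | $\tilde\Theta(\min\{N,KT/R\})$ |

*Table 1: Results for $B_T=0$. In our rows, $R$ satisfies (1). Throughout the paper, $\tilde\Theta$ denotes upper and lower bounds that agree up to factors polylogarithmic in $NT$ and an additive constant.*

**Intuition for the results:** Suppose that a cheap expert is observed by none of the other plausible benchmarks. The learner can ignore it for about $R$ rounds, and must then risk a violation. The adversary can repeat this about $T/R$ times, provided that the experts it needs later do not observe the current one. This leads to ladders.

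For the upper bound, consider Hedge with sampling distribution $p$. An unsafe expert $i$ causes a violation with probability $p_i$. Its weight falls only when it is observed, which happens with some probability $o_i$. The expected progress is thus $p_io_i$, and a CCV of order $\Lambda$ calls for $o_i\gtrsim1/\Lambda$.

A ladder that cannot be extended observes every expert in every graph of $\mathcal G$, so its members could serve as monitors. However, monitors have their own costs and violations. They must be learned online, and they need monitors too. We therefore stack $J$ layers of random ladders. Each layer monitors the previous one and is played at half its rate. The last layer is played too rarely to matter.

### 1.1 Prior work

Sinha and Vaze [17] obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV for COCO using an exponential Lyapunov function. In [18] they combined it with small-loss bounds. Balasundaram, Mahendran and Vaze [3] reduced the CCV to $O(T^{1/3})$ in the plane. Sarkar and Sinha [14] proved an $O(N)$ bound for experts, and a matching lower bound when $T$ is very large relative to $N$. These works assume full information. Constrained contextual bandits with adversarial contexts are studied in [16, 15].

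Feedback graphs were introduced by Mannor and Shamir [12] and classified by Alon et al. [2]. Small-loss bounds for them appear in [11, 10, 20]. Kocák and Carpentier [7] showed that the regret depends on more than $\alpha$ when the horizon is short.

For a single graph, our ladder number $\ell_m$ is the parameter $\beta_m(G)$ of Wen, Han and Zhou [19], who introduced it for unconstrained stochastic contextual bandits with $m$ contexts. For policy classes, $\ell_\infty$ is a variant of the policy eluder dimension [4]. A product trade-off between two kinds of error is familiar from apple tasting [6]. Our lower bound draws on the constructions in [6, 19].

Our policy borrows four ideas:

- the exponentially growing multiplier of [17, 18];
- implicit exploration [8];
- entropic regularization over a polytope of combinatorial objects [9];
- the freezing of poorly observed experts [1, 11], which we replace by a gradual throttle.

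The main new ingredients are the layered ladder potential and the proof that throttling does not cascade through its layers (Lemmas 4 and 5).

## 2 Preliminaries: Ladders in a Family of Graphs

For $r\in\mathbb R_+^N$ and $X\subseteq[N]$, write $r(X)=\sum_{i\in X}r_i$ and $|r|=r([N])$. The *exposure* of $X$ in $G$ is the largest number of its members that a single expert observes:

$$\omega_G(X)=\max_{a\in[N]}|\mathrm{Out}_G(a)\cap X|.$$

**Definition 1 (Ladder).** A ladder $\mathcal L$ is a sequence $(I_1,H_1),\dots,(I_h,H_h)$. The *rungs* $I_j\subseteq[N]$ are nonempty and disjoint, and $H_j\in\mathcal G$. We require that, in $H_j$, no member of $I_j$ is observed by any other member of $I_1\cup\dots\cup I_j$. The size of the ladder is $|\mathcal L|=\sum_j|I_j|$, and we write $\omega_j=\omega_{H_j}(I_j)$. The empty ladder is allowed.

Deleting experts from a ladder, and discarding empty rungs, leaves a ladder and increases no exposure.

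**Definition 2 (Ladder numbers).** Let $\ell_m$ be the largest size of a ladder with at most $m$ rungs, and let $\ell_\infty=\max_m\ell_m$. Let

$$\Lambda(R)=\max\Big\{|\mathcal L|:\ \sum_{j}\big(R+|\mathcal L|\,\omega_j\big)\le T/4\Big\}.$$

The sum is, up to a constant, the time an adversary needs to use the ladder. The next lemma shows that exposures matter only for violations above $\sqrt T$.

**Lemma 1.** Assume (1) and put $m=\lfloor T/(8R)\rfloor$. Then

$$\min\big\{\ell_m,\lfloor\sqrt{T/8}\rfloor\big\}\le\Lambda(R)\le3\ell_m .$$

If every independent set of every $G\in\mathcal G$ has exposure at most one in $G$, then also $\Lambda(R)\ge\ell_m$.

We need two further inequalities. The first is a version of [2, Lemma 5].

**Lemma 2.** Let $G\in\mathcal G$.

(a) For $p\in\mathbb R_+^N$ and $\epsilon>0$,
$$\sum_i\frac{p_i}{p(\mathrm{In}_G(i))+\epsilon}\le2\alpha\ln\Big(1+\frac{|p|}{\epsilon}\Big).$$

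(b) If $X$ contains each $i$ independently with probability $r_i$, then $\mathbb E\,\omega_G(X)\le2\max_a r(\mathrm{Out}_G(a))+\ln N$.

Both lemmas are proved in the Appendix.

## 3 The Constrained Expert Problem with Graph Feedback

### 3.1 An Online Policy

Fix $R$ satisfying (1), and set

$$b=\Lambda(R)+1,\qquad \epsilon=2^{-J},\qquad \tau=\frac{64bR}{T},\qquad s=\frac{64b^2}{T},\qquad C=384J,$$

$$\gamma=\frac1{2^{11}J(b+B_T/J^3)},\qquad \theta=\frac\gamma C,\qquad \eta_0=\frac1{\sqrt{\alpha T}},\qquad V_0=\frac{96J}{\theta}.$$

A ladder counted by $\Lambda(R)$ has at most $T/(4R)$ rungs, so $1\le\Lambda(R)\le\alpha T/(4R)$. Condition (1) also gives $T\ge(192J)^2$. It follows that

$$b\le\frac{R}{1152J^2},\qquad Js\le\tau,\qquad N\epsilon\le\frac1T\le\tau,\qquad \gamma\ge\epsilon^2. \tag{3}$$

**The potential.** Define the *toll* of a ladder by $\mathrm{toll}(\mathcal L)=\sum_j(\tau+s\omega_j)$. Given $y\in[0,3]^N$, its *score* is $\sum_{i\in\mathcal L}y_i-3\,\mathrm{toll}(\mathcal L)$. Let $S(y)\ge0$ be the largest score of any ladder.

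The policy keeps positive weights $v\in\mathbb R^N$. For $z\in\mathbb R$ and $y^1,\dots,y^J\in[0,3]^N$, define the *layers*

$$\rho^0_i=\frac{e^zv_i}{\gamma},\qquad \rho^k_i=\epsilon^{\,y^k_i-2}\,(e^zv_i)^{2^{-k}}\quad(1\le k\le J).$$

The potential is

$$\Psi(v)=\min_{z,y^1,\dots,y^J}\Big\{-z+\gamma\sum_{k=0}^J|\rho^k|+\gamma\ln(1/\epsilon)\sum_{k=1}^JS(y^k)\Big\}. \tag{4}$$

The objective is continuous and convex, and it tends to infinity with $|z|$. Hence the minimum is attained. From now on, $\rho^k$ denotes the layer at a minimizer. Differentiating in $z$ shows that

$$q=\sum_{k=0}^J\gamma2^{-k}\rho^k\quad\text{satisfies}\quad|q|=1. \tag{5}$$

**The throttle.** The vector $q$ is the intended sampling distribution. Given the current graph, we reduce the mass of poorly observed experts, and we may add a set $A$ of *probes*. Let $p$ be the largest solution in $[0,2]^N$ of

$$p_i=\gamma\mathbf 1\{i\in A\}+\tilde p_i,\qquad \tilde p_i=\sum_{k=0}^J\rho^k_i\min\big\{\gamma2^{-k},\,C(o_i+\epsilon)\big\},\qquad o_i=p(\mathrm{In}(i)). \tag{6}$$

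The right-hand side is monotone in $p$ and maps $[0,2]^N$ into itself. By the Knaster–Tarski theorem, the largest solution exists and is nondecreasing in $A$. The experts throttled in layer $k$ form the set

$$U_k=\{i:\ C(o_i+\epsilon)<\gamma2^{-k}\}.$$

Note that $U_J=\emptyset$.

---

**Algorithm 1: Layered policy for the Constrained Expert problem**

**Initialization:** Set $\eta\gets\eta_0$ and $v\gets\mathbf 1$, and start phase $0$.

**For** $t=1,\dots,T$:

1. Compute the layers from (4), and observe $G_t$.
2. Set $A\gets\emptyset$ and solve (6). While $\max_k\rho^k(U_k)>4\tau$, take a maximizing $k$, add to $A$ an expert $a$ that maximizes $\rho^k(U_k\cap\mathrm{Out}(a))$, and solve (6) again.
3. Draw $a_t\sim p/|p|$. Let $\chi_i$ indicate that expert $i$ is observed.
4. For every $i$, set
$$\hat f_i=\frac{|p|\,\chi_if_t(i)}{o_i+4\eta_0},\qquad \hat g_i=\frac{|p|\,\chi_ig_t(i)}{o_i+\epsilon},\qquad v_i\gets v_i\exp(-\eta\hat f_i-\theta\hat g_i).$$
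5. If the violation incurred in the current phase has reached $V_0$, start a new phase with $\eta\gets\eta/2$ and $v\gets\mathbf 1$.

---

The update uses the surrogate cost $f_t+(\theta/\eta)g_t$. Its multiplier doubles after every $V_0$ units of violation. This is a piecewise constant form of the exponential multiplier in [17, 18].

**Theorem 1.** Under Assumptions 1 and 2, for every $R$ satisfying (1), Algorithm 1 achieves

$$\mathrm{Regret}_T\le R,\qquad \mathrm{CCV}_T=O\Big(\big(B_T+J^3\Lambda(R)\big)\log T\Big),$$

where the hidden constant is absolute.

### 3.2 Proof of Theorem 1

The first lemma will bound the initial potential. It is proved in the Appendix.

**Lemma 3.** Every ladder satisfies $|\mathcal L|\le b+\mathrm{toll}(\mathcal L)$. Hence $S(3\cdot\mathbf 1)\le3b$.

The next lemma says that layer $k+1$ monitors layer $k$ in every graph of the family, even after a set $U$ of monitors is withdrawn.

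**Lemma 4 (Monitoring).** Let $0\le k<J$, $G\in\mathcal G$ and $U\subseteq[N]$. Let $I$ be independent in $G$, and suppose that every $i\in I$ satisfies

$$\rho^k_i\ge\epsilon,\qquad \rho^{k+1}\big(\mathrm{In}_G(i)\setminus U\big)\le\tfrac12 .$$

Then $|I|\le12\big(\tau+s\,\omega_G(I)+\rho^{k+1}(U)\big)$.

*Proof.* Write $y=y^{k+1}$ and $\rho=\rho^{k+1}$. The subdifferential of $S$ at $y$ is the convex hull of the indicator vectors of the ladders of maximum score. Also, $\partial\rho_i/\partial y_i=-\ln(1/\epsilon)\rho_i$. The optimality conditions for (4) on the box $[0,3]^N$ therefore provide a random ladder $\mathcal L$ of maximum score whose marginals $\pi_i=\Pr(i\in\mathcal L)$ satisfy

$$\pi_i\le\rho_i\ \text{ if }y_i>0,\qquad \pi_i\ge\rho_i\ \text{ if }y_i<3. \tag{7}$$

By (5), $e^zv_i\le1$. Thus $\rho_i\le\epsilon$ when $y_i=3$, and (7) gives $\rho_i\le1$ for all $i$.

Let $i\in I$. We have $\epsilon\le\rho_i^k\le\epsilon^{-2}(e^zv_i)^{2^{-k}}$, where the case $k=0$ uses $\gamma\ge\epsilon^2$. Hence $(e^zv_i)^{2^{-k-1}}\ge\epsilon^{3/2}$, and so $1\ge\rho_i\ge\epsilon^{y_i-1/2}$. It follows that $y_i\ge1/2$.

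Now delete from $\mathcal L$ all members of $U$ and all experts $a$ with $y_a=0$. Call the result $\mathcal L'$. By (7), the expected score falls by at most $3\rho(U)$.

Let $I'$ consist of the members of $I$ that no member of $\mathcal L'$ observes in $G$. By (7) and a union bound, $\mathbb E|I'|\ge|I|/2$. Self-observation makes $I'$ disjoint from $\mathcal L'$. So, when $I'$ is nonempty, we may append $(I',G)$ as a last rung. In either case the score rises by at least $|I'|/2-3(\tau+s\,\omega_G(I))$.

Since $\mathcal L$ had maximum score, taking expectations gives

$$|I|/4-3\big(\tau+s\,\omega_G(I)\big)-3\rho(U)\le0.\qquad\square$$

Throttling one expert reduces the observation of others, which may then be throttled in turn. We now show that this process removes little mass and needs few probes.

**Lemma 5 (Throttling).** Step 2 terminates. At its end, the probe mass $\xi=\gamma|A|$ and the lost mass $\zeta=1-|\tilde p|$ satisfy

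$$\xi\le\frac{50J^2b}{T}\le\frac R{4T},\qquad 0\le\zeta\le\frac R{4T}.$$

In particular, $|p|=1-\zeta+\xi\in[1/2,2]$.

*Proof.* Consider an iteration of the loop. Let $u=\rho^k(U_k)>4\tau$ be the maximum over the layers, so that $k<J$. Put $W=\max_a\rho^k(U_k\cap\mathrm{Out}(a))$. We claim that

$$W\ge\frac{u}{384Js}. \tag{8}$$

The experts with $\rho^k_i<\epsilon$ have total $\rho^k$-mass at most $N\epsilon\le u/2$. Split the other members of $U_k$ into $J$ dyadic classes according to the value of $o_i+\epsilon\in[2^{-J},1)$. Some class $Y$ has $\rho^k(Y)\ge u/(2J)$. For $i\in Y$, Eqn. (6) gives

$$o_i\ge\sum_{a\in\mathrm{In}(i)\cap Y}\rho^k_a\,C(o_a+\epsilon)\ge\frac C2(o_i+\epsilon)\,\rho^k(\mathrm{In}(i)\cap Y).$$

Define $r_i=C\rho^k_i/4$ on $Y$, and $r_i=0$ elsewhere. Then $r(\mathrm{In}(i))\le1/2$ for all $i\in Y$.

Sample each expert $i$ independently with probability $r_i$. Let $I$ consist of the sampled experts that no other sampled expert observes. This set is independent, and

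$$\mathbb E|I|\ge\frac{|r|}2\ge\frac{Cu}{16J}=24u,\qquad \mathbb E\,\omega_{G_t}(I)\le192JW+J,$$

where the second bound is Lemma 2(b). For $i\in U_k$, Eqn. (6) also gives

$$\gamma2^{-k-1}\rho^{k+1}\big(\mathrm{In}(i)\setminus U_{k+1}\big)\le o_i<\gamma2^{-k}/C .$$

Hence Lemma 4 applies to every realization of $I$, with $U=U_{k+1}$. By the choice of $k$, we have $\rho^{k+1}(U_{k+1})\le u$. Taking expectations,

$$24u\le12\big(\tau+192JsW+Js+u\big).$$

Since $\tau+Js\le2\tau<u/2$, this proves (8).

Let $\Sigma=\sum_{k<J}\rho^k(U_k)\le Ju$. Adding a probe can only shrink the sets $U_k$. Every expert that the probe observes has $o_i\ge\gamma$ and leaves all these sets. By (8), each iteration therefore multiplies $\Sigma$ by at most $1-1/(384J^2s)$.

Initially $\Sigma\le2^J/\gamma\le2^{3J}$ by (5), and $\Sigma>2^{-J}$ while the loop runs. So there are at most $1065J^3s+1$ iterations. If there is any iteration, then (8) and $W\le u$ give $1\le384Js$. In all cases $|A|\le1500J^3s$, which yields $\xi\le50J^2b/T$. By (3), this is at most $R/(4T)$.

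At termination, $0\le\zeta\le\sum_k\gamma2^{-k}\rho^k(U_k)\le8\gamma\tau\le R/(4T)$. $\square$

We can now bound the regret and the violation of a phase together. Put $\kappa=R/(2T)+10J\sqrt{\alpha/T}$.

**Lemma 6 (One phase).** Let $\mathcal T$ be the set of rounds of a phase with learning rate $\eta$. Conditionally on the history at the start of the phase,

$$\mathbb E\Big[\eta\sum_{t\in\mathcal T}\big(f_t(a_t)-f_t(i^\star)-\kappa\big)+\frac\theta{12}\sum_{t\in\mathcal T}g_t(a_t)\Big]\le2J .$$

*Proof.* Fix a round, and let $v'$ be the weights after Step 4. Evaluate the objective for $\Psi(v')$ at the minimizer for $\Psi(v)$. This gives

$$\Psi(v')-\Psi(v)\le\gamma\sum_{k=0}^J\sum_i\rho^k_i\Big(e^{-2^{-k}\eta\hat f_i-2^{-k}\theta\hat g_i}-1\Big).$$

For $x\in[0,1/2]$ and $w\ge0$,

$$e^{-x-w}-1=(e^{-x}-1)-e^{-x}(1-e^{-w})\le-x+\tfrac12x^2-\tfrac13\min\{1,w\}.$$

We may apply this because $\eta\hat f_i\le1/2$. For the violation terms, the bounds $|p|\le2$ and $g_t(i)\le1$, together with (6), give

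$$\gamma\sum_k\rho^k_i\min\{1,2^{-k}\theta\hat g_i\}\ge\frac{|p|\chi_ig_t(i)}2\,\gamma\sum_k\rho^k_i\min\Big\{1,\frac{\gamma2^{-k}}{C(o_i+\epsilon)}\Big\}=\frac\theta2\tilde p_i\hat g_i .$$

For the cost terms, we use $\sum_k\gamma2^{-k}\rho^k_i=q_i\ge\tilde p_i$ and $\hat f_i-\eta\hat f_i^2/2\ge0$. Hence

$$\Psi(v')-\Psi(v)\le-\eta\sum_i\tilde p_i\Big(\hat f_i-\frac\eta2\hat f_i^2\Big)-\frac\theta6\sum_i\tilde p_i\hat g_i. \tag{9}$$

Let $\mathbb E_t$ denote expectation over the draw of $a_t$. Since $\mathbb E_t\chi_i=o_i/|p|$, we have $\mathbb E_t\hat f_i\le f_t(i)$ and $\mathbb E_t\hat g_i\le g_t(i)$. In the other direction,

$$\mathbb E_t\Big[\hat f_i-\frac\eta2\hat f_i^2\Big]\ge f_t(i)-\frac{5\eta_0}{o_i+\epsilon},\qquad \mathbb E_t\hat g_i\ge g_t(i)-\frac\epsilon{o_i+\epsilon},$$

where we used $\eta\le\eta_0$ and $4\eta_0\ge\epsilon$. Lemma 2(a) gives $\sum_i\tilde p_i/(o_i+\epsilon)\le2\alpha J$. By Lemma 5,

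$$\langle\tilde p,f_t\rangle\ge\mathbb E_tf_t(a_t)-\zeta-\xi,\qquad \langle\tilde p,g_t\rangle\ge\tfrac12\mathbb E_tg_t(a_t)-\xi .$$

Substituting into (9), and using $\alpha\epsilon\le1/T$, we obtain

$$\mathbb E_t\Psi(v')-\Psi(v)\le-\eta\big(\mathbb E_tf_t(a_t)-\kappa\big)-\frac\theta{12}\mathbb E_tg_t(a_t)+\frac{\theta(50J^2b+2J)}{6T}. \tag{10}$$

It remains to bound the potential at the two ends of the phase. Choosing $z=-\ln N$ and $y^k=3\cdot\mathbf 1$, and applying Lemma 3, gives

$$\Psi(\mathbf 1)\le\ln N+1+\gamma J(1+3Jb).$$

For every $v$, we have $\Psi(v)\ge\min_z(-z+e^zv_{i^\star})=1+\ln v_{i^\star}$. At the end of the phase,

$$\mathbb E\ln v_{i^\star}\ge-\eta\,\mathbb E\sum_{t\in\mathcal T}f_t(i^\star)-\theta B_T .$$

The phase ends at a bounded stopping time, so we may sum (10) over $\mathcal T$. The expectation in the lemma is then at most

$$\ln N+\gamma J(1+3Jb)+\theta B_T+\tfrac\theta6(50J^2b+2J).$$

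The first term is at most $J$, and each of the others is at most $J/500$. $\square$

Let $P_n$ be the probability that phase $n$ starts, so that $P_0=1$. The expected violation in phase $n$ is at least $V_0P_{n+1}$, and $\theta V_0/12=8J$. Divide Lemma 6 by $\eta=2^{-n}\eta_0$ and sum over the phases:

$$\mathrm{Regret}_T\le\kappa T+\frac1{\eta_0}\sum_{n\ge0}2^n(2JP_n-8JP_{n+1})=\kappa T+\frac{2J}{\eta_0}-\frac{2J}{\eta_0}\sum_{n\ge1}2^nP_n .$$

By (1), $\kappa T+2J/\eta_0=R/2+12J\sqrt{\alpha T}\le R$. Therefore

$$\mathrm{Regret}_T+2J\sqrt{\alpha T}\sum_{n\ge1}2^nP_n\le R. \tag{11}$$

**1. Bounding the CCV:** Since $\mathrm{Regret}_T\ge-T$, Eqn. (11) gives $\sum_{n\ge1}2^nP_n\le\sqrt T$. The index $n^\star$ of the last phase thus satisfies $\mathbb E\,2^{n^\star}\le1+\sqrt T\le T$. By Jensen's inequality, $\mathbb E\,n^\star\le\log_2T$. Each phase incurs violation at most $V_0+1=O(J^3b+B_T)$, and $b\le2\Lambda(R)$. The CCV bound follows.

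**2. Bounding the Regret:** The second term in (11) is nonnegative, so $\mathrm{Regret}_T\le R$. $\square$

## 4 A Matching Lower Bound

**Theorem 2.** Let $0<R\le T/8$. Suppose that a policy has regret at most $R$ on every fixed sequence satisfying Assumptions 1 and 2. Then on some such sequence,

$$\mathrm{CCV}_T\ge\max\Big\{B_T,\frac{\Lambda(R)-1}2\Big\}.$$

Taking $g_t\equiv B_T/T$ proves the first bound. For the second, write $\Lambda=\Lambda(R)$ and assume $\Lambda\ge2$.

**Construction:** Take a ladder $(I_j,H_j)_{j\le h}$ that attains $\Lambda$, with exposures $\omega_j$. Move one expert $i_0$ from $I_1$ into a new set $I_0=\{i_0\}$. Put

$$T_j=\lfloor4(R+\Lambda\omega_j)\rfloor,\qquad \Delta_j=4R/T_j .$$

Then $\sum_jT_j\le T$, $\Delta_j\le1$ and $\Delta_j\omega_j\le2R/\Lambda$.

The *base instance* runs blocks $j=h,h-1,\dots,1$, in this order, and then sets $f_t=g_t=0$. Block $j$ lasts $T_j$ rounds and uses the graph $H_j$, with the following costs and violations.

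| Experts | Cost | Violation |
|---|---|---|
| $I_0\cup\dots\cup I_{j-1}$ | $\Delta_j$ | $0$ |
| $I_j$ | $0$ | independent Bernoulli$(1/\omega_j)$ |
| All others | $\Delta_j$ | $1$ |

Expert $i_0$ never violates in the base instance.

For $j\ge1$ and $i\in I_j$, *instance $i$* makes two changes. Expert $i$ has zero violation in block $j$, and $f_t=g_t=0$ after that block. Thus expert $i$ never violates in instance $i$. Each instance is a mixture of fixed sequences, so the regret guarantee applies to it.

**Analysis:** All probabilities below refer to the base instance. Let $V$ be the expected violation of the policy there, and suppose that $V<(\Lambda-1)/2$. For $i\in I_j$, let $O_i$ be the event that a violation of $i$ is observed during block $j$.

Consider a round of block $j$.

- A member of $I_0\cup\dots\cup I_{j-1}$ observes nobody in $I_j$.
- A member of $I_j$ observes only itself in $I_j$.
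- Any other expert observes at most $\omega_j$ members of $I_j$ and has violation one.

In each case, the expected number of violations observed in $I_j$ is at most the expected violation incurred. Hence $\sum_i\Pr(O_i)\le V$. This sum has $\Lambda-1$ terms, so some $i\in I_j$ has $\Pr(O_i)<1/2$.

Let $M_k$ count the plays of $I_k$ in block $k$. Then $\sum_k\mathbb EM_k/\omega_k\le V$. Couple instance $i$ with the base instance, using the same randomness for the policy. The two runs agree before block $j$. They also agree throughout block $j$ unless $O_i$ occurs. The regret against $i$ in instance $i$ is therefore at least

$$\Delta_jT_j\big(1-\Pr(O_i)\big)-\sum_{k\ge j}\Delta_k\,\mathbb EM_k>2R-\frac{2R}\Lambda V>R .$$

This is a contradiction. So $V\ge(\Lambda-1)/2$, and some fixed sequence in the base instance attains this bound. $\square$

**Remark:** The coupled instances have the same costs through block $j$. Theorem 2 therefore holds even if $f_t$ is shown to the learner before it acts.

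## 5 The Trade-off for Specific Feedback Models

In this section $R$ satisfies (1), $m=\lfloor T/(8R)\rfloor$, and $B_T=0$. By (2), a positive budget adds $\tilde\Theta(B_T)$ to the bounds in Corollaries 1 and 2.

**Corollary 1.** Whenever $\ell_m\le\sqrt T$, we have $\mathrm{CCV}^\star(R)=\tilde\Theta(\ell_m)$. Moreover:

(a) For one undirected graph, $\ell_m=\alpha$. For a family of $k$ undirected graphs, $\mathrm{CCV}^\star(R)=\tilde O(k\alpha)$.

(b) If $\alpha=O(1)$, then $\mathrm{CCV}^\star(R)=\tilde\Theta(\min\{\ell_\infty,T/R\})$. For one graph, $\ell_\infty$ is the largest size of an induced acyclic subgraph, ignoring self-loops.

(c) If $a$ observes exactly the experts $i\preceq a$ in a partial order, then $\ell_m$ is the largest size of a union of $m$ antichains, that is, the Greene–Kleitman number [5].

(d) If every graph has an expert that observes all experts, then $\mathrm{CCV}^\star(R)=\tilde\Theta(\min\{\ell_m,\sqrt T\})$.

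*Proof.* The first claim follows from (2) and Lemma 1.

(a) The rungs that use the same undirected graph together form an independent set.

(b) Splitting rungs into singletons shows that $\ell_m\ge\min\{m,\ell_\infty\}$. Also $\ell_m\le\min\{\alpha m,\ell_\infty\}$. Since $m\le\sqrt{T/8}$, Lemma 1 gives the claim. In one graph, a ladder of singletons is an ordering with no forward edges.

(c) Rungs are antichains. Conversely, take a union of $m$ antichains and repeatedly remove its minimal elements. The removed sets form a ladder with at most $m$ rungs.

(d) Here $\omega_j=|I_j|$, so $\Lambda(R)\le\sqrt T/2$. Now apply Lemma 1. $\square$

By part (b), when $\alpha$ is bounded, every trade-off is the curve of [18] truncated at $\ell_\infty$. One-sided feedback has $\ell_\infty=N$. Larger $\alpha$ allows other shapes. Disjoint chains of lengths $n_1,n_2,\dots$ give $\ell_m=\sum_c\min\{m,n_c\}$. These sums realize every nondecreasing, concave, eventually constant integer sequence that starts from $\ell_0=0$.

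**Contextual bandits.** Let $\Pi$ be a class of $N$ maps from contexts to $K\ge2$ arms. In each round the adversary shows a context and assigns a cost and a violation to every arm. The learner sees both values only for the arm it pulls. Each context defines a graph on $\Pi$, in which two maps observe each other when they choose the same arm. Let $\ell_m(\Pi)$ be the ladder number of this family.

**Corollary 2.** For every finite class $\Pi$, the contextual bandit problem has $\mathrm{CCV}^\star(R)=\tilde\Theta(\ell_m(\Pi))$. With arbitrary expert advice, $\ell_m=\min\{N,1+(K-1)m\}$.

*Proof.* The graphs are disjoint unions of cliques, so independent sets have exposure at most one. By Lemma 1, $\Lambda(R)=\Theta(\ell_m)$. The upper bound follows from Theorem 1.

For the lower bound, we must assign values to arms. In block $j$, the members of $I_j$ choose distinct arms, and no member of $I_0\cup\dots\cup I_{j-1}$ chooses any of them. Give these arms cost $0$ and violation $1$. Give all other arms cost $\Delta_j$ and violation $0$. In instance $i$, the arm of $i$ has violation $0$ in its block. Let $M_j$ count the pulls of zero-cost arms in block $j$. Then $\sum_i\Pr(O_i)\le V$ and $\sum_j\mathbb EM_j\le V$, and the rest of the proof of Theorem 2 is unchanged.

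With arbitrary advice, the first rung has at most $K$ members. Each later rung has at most $K-1$, because the earlier experts occupy an arm. Sending all earlier experts to one arm attains these bounds. $\square$

**Continuous decision sets.** The covering argument of [18] transfers Theorem 1 to continuous actions, and a randomized learner does not need convexity.

**Corollary 3.** Fix $d$ and $\delta>0$. Let $f_t,g_t$ be $1$-Lipschitz maps from $\mathcal X\subseteq[0,1]^d$ to $[0,1]$, with $g_t(x^\star)=0$ for all $t$. Suppose that playing $x$ reveals both functions within distance $\delta$ of $x$. Then $O(\sqrt T\log T)$ regret against $x^\star$ and $O(\log^4T)$ CCV are simultaneously achievable.

*Proof.* Use a $1/T$-cover of size $O(T^d)$ as the experts, with violations $(g_t-1/T)^+$. The cover point nearest to $x^\star$ is feasible, and the discretization adds at most one to each of the regret and the CCV. The feedback graph is fixed and undirected, and its independence number is bounded in terms of $d$ and $\delta$. For large $T$, apply Theorem 1 with $R=24J\sqrt{\alpha T}$ and $\Lambda(R)\le\alpha$. $\square$

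## 6 Conclusion

We have determined, up to polylogarithmic factors, the optimal trade-off between regret and constraint violation for every family of feedback graphs with self-loops. A polynomial trade-off arises when the experts can be arranged in a long ladder, and it disappears for a fixed undirected graph.

Three questions remain. First, our policy solves convex programs, but evaluating $S$ requires finding a ladder of maximum score, so we do not claim a polynomial running time. Second, the exact logarithmic factors are unknown. They cannot all be removed, since the complete graph has $\Lambda(R)=1$ while its CCV grows with $N$ for large $T$ [14]. Third, our policy sees $G_t$ before acting, and the trade-off may differ when the graph is revealed afterwards.

## References

[1] C. Allenberg, P. Auer, L. Györfi and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.

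[2] N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[3] H. Balasundaram, K. K. Mahendran and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

[4] D. J. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.

[5] C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. Journal of Combinatorial Theory, Series A, 1976.

[6] D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. Information and Computation, 2000.

[7] T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. arXiv:2306.02971, 2023.

[8] T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.

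[9] W. M. Koolen, M. K. Warmuth and J. Kivinen. Hedging structured concepts. COLT, 2010.

[10] C.-W. Lee, H. Luo and M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. COLT, 2020.

[11] T. Lykouris, K. Sridharan and É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.

[12] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[13] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 1965.

[14] D. Sarkar and A. Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026.

[15] D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

[16] W. Sun, D. Dey and A. Kapoor. Safety-aware algorithms for adversarial contextual bandit. ICML, 2017.

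[17] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.

[18] A. Sinha and R. Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. NeurIPS, 2025. arXiv:2505.06709.

[19] Y. Wen, Y. Han and Z. Zhou. Stochastic contextual bandits with graph feedback: From independence number to MAS number. NeurIPS, 2024.

[20] M. Zhang, Y. Zhang, H. Luo and P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

## 7 Appendix

### 7.1 Proof of Lemma 1

A ladder counted by $\Lambda(R)$ has at most $\lfloor T/(4R)\rfloor\le3m$ rungs. Cutting it into three ladders with at most $m$ rungs each gives the upper bound.

For the lower bound, take a ladder that attains $\ell_m$. Delete experts until its size is $n=\min\{\ell_m,\lfloor\sqrt{T/8}\rfloor\}$. Since $\omega_j\le|I_j|$,

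$$\sum_j(R+n\omega_j)\le mR+n^2\le T/4 .$$

If all exposures equal one, no deletion is needed. Indeed, $\ell_m\le\alpha m\le R$ by (1), and hence $m(R+\ell_m)\le T/4$. $\square$

### 7.2 Proof of Lemma 2

(a) We use the Motzkin–Straus inequality [13]. If an undirected graph has independence number at most $\alpha$ and $p\ge0$, then $\sum p_ip_j\ge|p|^2/\alpha$, where the sum is over ordered pairs of equal or adjacent vertices.

Write $o_i=p(\mathrm{In}_G(i))$ and $X_x=\{i:o_i\le x\}$. Apply the inequality to the graph induced on $X_x$, ignoring directions:

$$\frac{p(X_x)^2}\alpha\le2\sum_{i\in X_x}p_io_i\le2x\,p(X_x).$$

Thus $p(X_x)\le2\alpha\min\{x,|p|\}$, and

$$\sum_i\frac{p_i}{o_i+\epsilon}=\int_0^\infty\frac{p(X_x)}{(x+\epsilon)^2}\,dx\le2\alpha\int_0^\infty\frac{\min\{x,|p|\}}{(x+\epsilon)^2}\,dx=2\alpha\ln\Big(1+\frac{|p|}\epsilon\Big).$$

(b) Put $Z_a=|X\cap\mathrm{Out}_G(a)|$. By independence, $\mathbb Ee^{Z_a}\le\exp\big((e-1)\,r(\mathrm{Out}_G(a))\big)$. Jensen's inequality gives $\mathbb E\max_aZ_a\le\ln\sum_a\mathbb Ee^{Z_a}$, and the claim follows. $\square$

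### 7.3 Proof of Lemma 3

Since $b>\Lambda(R)$, every ladder of size exactly $b$ satisfies

$$\sum_j(R+b\,\omega_j)>T/4. \tag{12}$$

By deleting experts, we see that (12) holds for every ladder of size at least $b$.

First consider a rung $(I,H)$ with $|I|\ge b$. By (12) and $R\le T/8$, every subset of $I$ with at least $b$ members has exposure greater than $T/(8b)$ in $H$. Sample each member of $I$ independently with probability $b/|I|$. A binomial variable with an integer mean has that mean as a median. So the sample has at least $b$ members with probability at least $1/2$. Lemma 2(b) then gives

$$\frac T{16b}\le\frac{2b\,\omega_H(I)}{|I|}+\ln N .$$

By (3), $\ln N\le T/(32b)$. Hence $|I|\le s\,\omega_H(I)$, and the size of this rung is at most its own toll.

Now delete all such rungs. Group the remaining rungs consecutively into ladders with sizes in $[b,2b)$, leaving a remainder of size less than $b$. By (12), each group has toll greater than $(64b/T)(T/4)=16b$, which exceeds its size. Adding the contributions of the large rungs, the groups and the remainder proves $|\mathcal L|\le b+\mathrm{toll}(\mathcal L)$. $\square$
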